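# Honed Razor: Optimal Error Floors for Self-Sparsified Backpropagation at Every Pruning Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Stored activations dominate the memory cost of fine-tuning. Back Razor (Jiang et al., 2022) lowers this cost by saving only their largest entries for the backward pass. Its convergence theorem, however, requires $(p+\alpha\beta)K<1$, where $p$ is the pruning ratio, $\alpha$ the step size, $\beta$ the smoothness constant, and $K$ the squared condition number of the map from activations to gradients. At 97% sparsity this allows only $K<1.031$. In this work we remove the restriction with **Honed Razor**, a backward rule that uses exactly the same stored tensors. For every $p<1$, every finite $K$ and every $\alpha<1/\beta$, it reaches a neighborhood of stationarity. With suitable step sizes, the average squared gradient norm after $T$ steps is at most $\frac{pK}{1-p}\sigma^2+O(T^{-1/2})$, where $\sigma^2$ is the gradient variance. The coefficient $\frac{pK}{1-p}$ is **optimal among all algorithms** that see only the stored activations and the backward signals. We also determine the exact worst-case floor of the original Back Razor, which is finite if and only if $p<4K/(K+1)^2$. Finally, for deep linear regression with Gaussian or elliptical inputs, we show that bounded runs of the original method have no floor at any sparsity.

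## 1 Introduction

Adapting a pre-trained network on a personal device keeps private data local, but the training step must then fit in the device's memory. Much of that memory goes to activations waiting for the backward pass. A simple remedy is to run the forward pass densely and store only the largest entries of each activation [1, 2, 3]. With this approach, Jiang et al. [1] report accurate transfer learning at up to 97% sparsity.

The theory covers much less. Jiang et al. write the stochastic gradient as a matrix applied to the activation, and let $K_a$ be the squared condition number of that matrix. For an initial objective gap $\Delta$, their Theorem 1 states that if $(p+\alpha\beta)K_a<1$, then

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le \frac{2\Delta}{[1-(p+\alpha\beta)K_a]\,\alpha T}+\frac{(p+\alpha\beta)K_a}{1-(p+\alpha\beta)K_a}\,\sigma^2. \tag{1}
$$

We call the limit of such a bound, as $\alpha\to0$ and $\alpha T\to\infty$, its *floor*. The floor of (1) blows up as $pK_a\to1$, so the theorem needs an almost isometric matrix at the sparsities used in practice.

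In this work, we separate the part of this restriction that comes from the analysis, the part that comes from the backward rule, and the part that comes from discarding information. Our contributions are:

- We propose Honed Razor and prove convergence with no condition linking $p$ and $K$, at the floor $\frac{pK}{1-p}\sigma^2$ (Theorem 1). No algorithm using the same information has a smaller worst-case floor (Theorem 4).
- We find the exact threshold and the exact worst-case floor of the original Back Razor (Theorems 2 and 3). Both of our upper bounds are strictly better than (1) wherever (1) applies. The lower bound holds at every batch size.
- We prove that the floor disappears along bounded runs on deep linear networks with elliptical inputs, for every covariance and pruning ratio (Theorem 5).

## 2 Related Works

### 2.1 Pruning and Biased Gradients

SWAT [2], Back Razor [1] and DropIT [3] prune stored activations by magnitude. To our knowledge, (1) is the best earlier guarantee for this scheme that does not postulate the form of the bias. DropIT obtains a floor-free rate by modeling the pruned gradient as a multiple of the true gradient plus centered noise. Theorem 3 shows that this model does not follow from the standard assumptions.

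Zhang et al. [4] sparsify the backward signal and control the angle to the true gradient through condition numbers, for sufficiently dense masks. General analyses of biased and contractive gradient estimators appear in [5, 6], and our descent lemma follows their approach. Kong et al. [7] study perturbed forward and backward passes and give a numerical example in which top-1 compression fails. Our focus is the exact threshold and the best possible use of a top-$k$ activation.

### 2.2 Unbiased Activation Compression

Another line of work stores a random unbiased estimate of the activation, obtained by quantization [8], sampling [9] or projection [10]. For linear operators the resulting gradient is unbiased, and SGD has no floor [10, 11]. These methods change what is stored, so their guarantees do not apply to magnitude pruning. Theorem 4 shows that some additional information is necessary to remove the floor in general.

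## 3 Method

### 3.1 Conditioning is the bottleneck of convergence

We work in the model of [1, Lemma 1]. For one sample, layer $i$ has a stored input $z_i\in\mathbb R^{n_i}$ and a weight gradient

$$\tilde g_i=A_iz_i .$$

The transformation matrix $A_i$ is built from the backward signal and is unaffected by pruning. This holds when pruned tensors are used only for the weight gradients of linear or convolutional layers. The stochastic gradient $\tilde g$ is the concatenation of the $\tilde g_i$.

Fix $p\in(0,1)$. The pruned activation $z_i'$ keeps the $k_i\ge(1-p)n_i$ entries of largest magnitude, with ties going to the smaller index. Hence

$$
\langle z_i',z_i-z_i'\rangle=0,\qquad \|z_i-z_i'\|^2\le p\|z_i\|^2. \tag{2}
$$

Back Razor uses the direction $v_i=A_iz_i'$. Training takes steps $\theta_{t+1}=\theta_t-\alpha\bar v_t$, where $\bar v_t$ averages the directions of $B\ge1$ independent samples.

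Let $H_i=A_i^\top A_i$, let $\Lambda_i$ be its largest eigenvalue, and let $K_i$ be its condition number. We set $K_i=1$ if $A_i=0$, and $K_i=\infty$ for any other singular $H_i$. Although $z_i$ and $z_i'$ make an acute angle, their images under $A_i$ need not. This is how Back Razor can fail.

### 3.2 Honing the sparse activation

For nonsingular $H_i$, the vector $A_iH_i^{-1}z_i'$ never points against the sample gradient, since

$$\langle A_iz_i,\,A_iH_i^{-1}z_i'\rangle=\|z_i'\|^2 .$$

Honed Razor mixes it with the Back Razor direction:

$$
v_i=A_i\hat z_i,\qquad \hat z_i=\frac{(1-p)\,z_i'+p\,\Lambda_iH_i^{-1}z_i'}{1-p+pK_i}. \tag{3}
$$

If $H_i$ is singular, we set $\hat z_i=0$. The rule has no new hyperparameter.

**Algorithm 1** Backward and Update with Honed Activation

1. Draw $B$ samples and run the dense forward pass, storing each $z_i'$.
2. Backpropagate to obtain each $A_i$.
3. Compute $v_i$ by (3) for each layer and sample.
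4. Average over the batch and set $\theta\leftarrow\theta-\alpha\bar v$.

**Discussion about cost.** For a fully connected layer with output gradient $\delta$, we have $H_i=\|\delta\|^2I$, so (3) gives the Back Razor update. For a linear layer shared across $N$ tokens, with output gradient $D\in\mathbb R^{N\times d_{\rm out}}$, the operator $H_i$ is multiplication by $DD^\top$. Honing then requires the eigendecomposition of one temporary $N\times N$ matrix per sample. This matrix can be nonsingular only if $N\le d_{\rm out}$.

### 3.3 Theoretical Results

Let $\mathcal L$ be the objective, $g=\nabla\mathcal L$, and $g_t=g(\theta_t)$. The following assumptions are implied by those of [1] (see Appendix A.1).

**Assumption 1.** *For all $\theta,\theta'$, $\ |\mathcal L(\theta')-\mathcal L(\theta)-\langle g(\theta),\theta'-\theta\rangle|\le\frac\beta2\|\theta'-\theta\|^2$.*

**Assumption 2.** *At every $\theta$, $\ \mathbb E\tilde g=g$ and $\mathbb E\|\tilde g-g\|^2\le\sigma^2$.*

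**Assumption 3.** *$\mathcal L(\theta_0)-\inf\mathcal L\le\Delta<\infty$.*

**Assumption 4.** *$K_i\le K<\infty$ for all layers, samples and parameters.*

Throughout, we write

$$
c=\sqrt{1-p},\qquad \gamma=\frac{(1+c)-K(1-c)}{(1+c)+K(1-c)},\qquad \omega=\frac{pK}{1-p},\qquad \mu_i=\frac{1-p}{1-p+pK_i}.
$$

Note that $\gamma>0$ if and only if $p<4K/(K+1)^2$. We first bound the error on a single sample.

**Lemma 1.** *(a) Honed Razor always satisfies $\|\tilde g_i-A_i\hat z_i\|^2\le(1-\mu_i)\|\tilde g_i\|^2$.*

*(b) If $K_i\le K$ and $\gamma>0$, Back Razor satisfies $\|\tilde g_i-\frac\gamma cA_iz_i'\|^2\le(1-\gamma^2)\|\tilde g_i\|^2$.*

Part (a) is a strict contraction for every finite condition number. Part (b) uses the half-angle idea behind Wielandt's inequality [12], which describes how far a matrix can widen an angle.

**Theorem 1** (Convergence at every pruning ratio). *Under Assumptions 1–4, for every $p\in(0,1)$ and $0<\alpha<1/\beta$, Honed Razor satisfies*

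$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le \omega\sigma^2+(1+\omega)\left(\frac{2\Delta}{\alpha T}+\frac{\alpha\beta\,\sigma^2}{B-\alpha\beta}\right). \tag{4}
$$

*Without Assumption 4, (4) holds with $\omega$ replaced by any $\bar\omega\ge0$ such that, at every $\theta$,*

$$
\mathbb E\sum_i\mu_i\|\tilde g_i\|^2\ge\frac{\mathbb E\|\tilde g\|^2}{1+\bar\omega}. \tag{5}
$$

The step-size condition is the usual one for SGD. Taking $\alpha=1/(2\beta\sqrt T)$ gives $\omega\sigma^2+O(T^{-1/2})$. Condition (5) permits singular or arbitrarily ill-conditioned matrices, as long as a fixed share of the gradient energy passes through matrices of bounded condition number.

We next turn to the original backward rule.

**Theorem 2** (Convergence of Back Razor). *Under Assumptions 1–4, if $p<4K/(K+1)^2$ and $0<\alpha<\gamma/(c\beta)$, Back Razor satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le\frac{2\Delta}{c\gamma\,\alpha T}+\left(\frac1{\gamma(\gamma-c\alpha\beta/B)}-1\right)\sigma^2. \tag{6}
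$$

*The floor of this bound is $\Phi\sigma^2$, where*

$$\Phi=\gamma^{-2}-1=\frac{4pK}{\big[(K+1)\sqrt{1-p}-(K-1)\big]^2}.$$

Both floors are attained by networks. A *reconstruction rule* is any direction of the form $v=A\,r(A^\top A,z')$, where $r$ is a fixed function. Back Razor and Honed Razor are both reconstruction rules.

**Theorem 3** (Tightness). *Fix $1\le k<n$, $p=1-k/n$, $K\ge1$ and $\beta>0$. In each case below there is a one-layer convolutional network, with two training samples and a convex quadratic objective, that satisfies Assumptions 1–4 and has $\|g_t\|=G>0$ for all $t$, whatever the step sizes and batch sizes.*

*(a) For Back Razor with $p<4K/(K+1)^2$, one can have $G^2=\Phi\sigma^2$.*

*(b) For Back Razor with $p\ge4K/(K+1)^2$, one can have $\sigma=0$ and any prescribed $G$.*

*(c) For any reconstruction rule, one can have $G^2\ge\omega\sigma^2$.*

**Remark.** Jiang et al. suggest that larger batches control the non-vanishing term of (1). Theorem 3 shows that they do not when masks and conditioning are per sample. Averaging reduces the variance of the pruned gradient but leaves its bias unchanged.

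Memory, adaptivity and randomization do not help either. Consider any algorithm that queries finitely many points, receives $(A,z')$ for a sample at each, and outputs a point $\hat\theta$.

**Theorem 4** (Optimality). *Fix $n,k,p,K$ as in Theorem 3 and $\beta,\Delta,\sigma>0$. For every such algorithm there are an objective and an oracle $\tilde g=Az$ satisfying Assumptions 1–4 for which*

$$\mathbb E\|g(\hat\theta)\|^2\ge\omega\sigma^2\left(1-\frac{4\omega\sigma^2}{3\beta\Delta}\right).$$

Letting $\Delta$ grow shows that the coefficient $\omega$ of the floor in Theorem 1 cannot be reduced.

We finally consider linear networks, the first case treated in [1]. Call $x$ *centered elliptical* if $x=\varrho\,Cu$, where $C$ is a matrix, $u$ is uniform on a unit sphere, and $\varrho\ge0$ is independent of $u$. Every centered Gaussian vector is of this form.

**Theorem 5** (No floor for linear networks). *Train $f(x)=W_l\cdots W_1x$ on the loss $\frac12\|f(x)-y\|^2$ with the original Back Razor, at any $p<1$. Suppose that $x$ is centered elliptical, that $\mathbb E[y\mid x]$ is linear in $x$, and that $x,y$ have finite moments of all orders.*

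*(a) Use deterministic step sizes $\alpha_t\in(0,1]$ with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then $g_t\to0$ almost surely on the event that the iterates are bounded. If $l=1$ and $x$ has nonsingular covariance, this event has probability one.*

*(b) Let $\Omega\ni\theta_0$ be a compact set on which the covariance of every layer input is nonsingular with condition number at most $\nu$. Let $\tau$ be the first exit time from $\Omega$. With $\alpha=T^{-1/2}$,*

$$
\frac1T\,\mathbb E\sum_{t<\min(T,\tau)}\|g_t\|^2\le 2\left(\frac2{1-p}\right)^{\nu}\frac{\mathcal L(\theta_0)+C_\Omega}{\sqrt T},
$$

*where $C_\Omega$ does not depend on $p$ or $T$.*

Assumptions 1–4 are not needed here. The proof combines two known facts: top-$k$ pruning is a subgradient of a convex function (see [13]), and Gaussian integration by parts [14] turns this convexity into a descent inequality. For $l=1$ and scalar output, Back Razor is the unnormalized form of the M-max adaptive filter [15].

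## 4 Comparison of Guarantees

Table 1 evaluates the three floors. The entries are values of the formulas above, not measurements.

Table 1: Floors in units of $\sigma^2$, taking $K_a=K$.

| $p$ | $K$ | Bound (1) | Back Razor (exact) | Honed Razor (optimal) |
|---|---|---|---|---|
| 0.50 | 1.5 | 3 | 1.87 | 1.5 |
| 0.50 | 4 | not applicable | 27.9 | 4 |
| 0.90 | 1.1 | 99 | 12.4 | 9.9 |
| 0.90 | 1.5 | not applicable | 64.0 | 13.5 |
| 0.97 | 2 | not applicable | $\infty$ | 64.7 |

The sharper analysis enlarges the admissible pruning ratio of Back Razor by the factor $4K^2/(K+1)^2$. By Theorem 3, going further requires a different backward rule, and honing extends the range to all $p<1$.

## 5 Conclusion

We determined the exact worst-case floor of Back Razor and gave a backward rule that attains the optimal floor at every pruning ratio from the same stored activations. As limitations, honing adds computation and has not been tested experimentally, and it skips layers whose Gram matrix is singular. As in [1], the model excludes pruning inside nonlinear operators such as softmax. The networks in Theorem 3 use purpose-built losses. Theorem 4 is an oracle bound for algorithms that see neither loss values nor dense activations. For deep networks, Theorem 5 does not prove that the iterates stay bounded.

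# Appendix

## A Theory

### A.1 Assumptions

Jiang et al. state Assumptions 1 and 2 coordinatewise. Their versions imply ours with $\beta=\max_j\beta_j$ and $\sigma^2=\sum_j\sigma_j^2$. Our lower-bound instances also satisfy the coordinatewise versions with the same $\beta$ and $\sigma$.

The single transformation matrix of [1] is the one-block case of our model, with $K=K_a$. When that matrix is block diagonal over layers, we may take $K=\sup K_i\le K_a$, which ignores differences of scale between layers. Theorems 1 and 2 use the mask only through (2). Parameters with exact gradients, such as biases, are covered by taking $A_i=I$ and $z_i=z_i'=\tilde g_i$.

### A.2 Proof of Lemma 1

We drop the layer index on $A,H,\Lambda,z,\mu$ and put $u=Az$. By (2),

$$\|z-z'\|^2\le\kappa\|z'\|^2,\qquad\text{where }\kappa=\frac p{1-p}. \tag{7}$$

*Proof of (a).* The claim is immediate if $H$ is singular or $z'=0$. Otherwise define

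$$a=Az',\qquad b=\kappa\Lambda AH^{-1}z',\qquad m=a+b,\qquad \rho=\kappa\Lambda\|z'\|^2>0.$$

Then $A\hat z=\mu m$ and $\mu=1/(1+\kappa K_i)$. From $A^\top A=H$, (2) and (7), we obtain

$$
\langle u-a,b\rangle=0,\qquad \langle a,b\rangle=\rho,\qquad \|u-a\|^2\le\rho,
$$

$$
\|b\|^2=\kappa^2\Lambda^2\langle z',H^{-1}z'\rangle\le\kappa K_i\rho .
$$

The first three relations give

$$\|u-m\|^2=\|u-a\|^2+\|b\|^2\le\rho+\|b\|^2=\langle m,b\rangle .$$

By Cauchy–Schwarz and the fourth relation,

$$
\langle m,b\rangle\le\frac{\|m\|^2\|b\|^2}{\langle m,b\rangle}=\frac{\|b\|^2}{\rho+\|b\|^2}\|m\|^2\le\frac{\kappa K_i}{1+\kappa K_i}\|m\|^2=(1-\mu)\|m\|^2 .
$$

Thus $2\langle u,m\rangle\ge\|u\|^2+\mu\|m\|^2$, and

$$\|u-\mu m\|^2=\|u\|^2-2\mu\langle u,m\rangle+\mu^2\|m\|^2\le(1-\mu)\|u\|^2.\qquad\square$$

*Proof of (b).* By orthogonality, $\|cz\pm z'\|^2=(1\pm c)^2\|z'\|^2+c^2\|z-z'\|^2$. With (7), this gives

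$$
(1-c)\|cz+z'\|^2-(1+c)\|cz-z'\|^2=2c\big[p\|z'\|^2-(1-p)\|z-z'\|^2\big]\ge0 .
$$

Put $v=Az'$. Applying $A$ to the two vectors $cz\pm z'$ and using $K_i\le K$, we get

$$(1+c)\|cu-v\|^2\le K(1-c)\|cu+v\|^2 .$$

Expanding gives $2c\langle u,v\rangle\ge\gamma(c^2\|u\|^2+\|v\|^2)$. Multiply by $\gamma/c^2>0$ and set $\lambda=\gamma/c$. The result is $2\lambda\langle u,v\rangle\ge\gamma^2\|u\|^2+\lambda^2\|v\|^2$, which is the claim. $\square$

### A.3 Proof of Theorems 1 and 2

The following is a variant of the standard argument for biased SGD [5].

**Lemma 2.** *Let Assumptions 1–3 hold. Suppose that, for some $\lambda>0$ and $\mu\in(0,1]$, the single-sample direction satisfies $\mathbb E\|\tilde g-\lambda v\|^2\le(1-\mu)\mathbb E\|\tilde g\|^2$ at every $\theta$. If $0<\alpha\beta<\lambda$ and $b=\alpha\beta/(\lambda B)$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le\frac{2\lambda\Delta}{\mu\alpha T}+\left(\frac1{\mu(1-b)}-1\right)\sigma^2. \tag{8}
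$$

*Proof.* Condition on $\theta_t$. Write $y=\lambda v$, $d=y-\tilde g$ and $\operatorname{Var}(y)=\mathbb E\|y-\mathbb Ey\|^2$. By Assumption 1 and independence within the batch,

$$
\begin{aligned}
\frac{2\lambda}{\alpha}\,\mathbb E[\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)]
&\le-2\langle g_t,\mathbb Ey\rangle+\frac{\alpha\beta}\lambda\|\mathbb Ey\|^2+b\operatorname{Var}(y)\\
&\le-\|g_t\|^2+\|\mathbb Ed\|^2+b\operatorname{Var}(y).
\end{aligned}
$$

Young's inequality gives $\operatorname{Var}(y)\le\sigma^2/(1-b)+\operatorname{Var}(d)/b$. Also,

$$\|\mathbb Ed\|^2+\operatorname{Var}(d)=\mathbb E\|d\|^2\le(1-\mu)(\|g_t\|^2+\sigma^2).$$

Therefore

$$\frac{2\lambda}{\alpha}\,\mathbb E[\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)]\le-\mu\|g_t\|^2+\Big(\frac1{1-b}-\mu\Big)\sigma^2 .$$

Take total expectations, sum over $t<T$, and use Assumption 3. $\square$

For Theorem 1, sum Lemma 1(a) over layers. Under (5), Lemma 2 applies with $\lambda=1$ and $\mu=1/(1+\bar\omega)$, and (8) rearranges to (4). Assumption 4 implies (5) with $\bar\omega=\omega$, because $\mu_i\ge1/(1+\omega)$.

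For Theorem 2, sum Lemma 1(b) over layers and apply Lemma 2 with $\lambda=\gamma/c$ and $\mu=\gamma^2$. $\square$

**Comparison with (1).** Suppose $\chi=1-(p+\alpha\beta)K_a>0$ and $K\le K_a$. The right side of (1) is $\frac{2\Delta}{\chi\alpha T}+(\chi^{-1}-1)\sigma^2$. Since $pK<1$, we have $0<\gamma\le c$. Moreover,

$$
1-\frac1{1+\omega}=\frac{pK}{1-p+pK}\le pK,\qquad 1-\gamma^2=\frac{4pK}{[(1+c)+K(1-c)]^2}\le pK .
$$

So both choices of $(\lambda,\mu)$ satisfy $1-pK\le\mu\le\mu/\lambda<1$. It follows that $\mu/\lambda>\chi$ and

$$\mu(1-b)\ge\mu(1-\alpha\beta/\lambda)>1-pK-\alpha\beta\ge\chi .$$

In particular $\alpha\beta<\lambda$, so both theorems apply. Both coefficients in (8) are then strictly smaller than those in (1).

### A.4 Proof of Theorem 3

The idea is to pair a sample with its mirror image, so that all updates lie on one line while the true gradient is perpendicular to it.

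**Lemma 3.** *Fix a reconstruction rule, a vector $z\in\mathbb R^n\setminus\{0\}$, and an invertible $A_0\in\mathbb R^{n\times n}$ with squared condition number at most $K$. Let $v$ be the rule's output on $(A_0,z')$. Suppose that $e,w$ are orthonormal, $v\in\mathbb Rw$, and $A_0z=Ge+\varsigma w$ with $G>0$. Then there is a problem as in Theorem 3 with $\sigma=|\varsigma|$ and $\|g_t\|=G$ for all $t$.*

*Proof.* Take two equally likely samples with the same input $z$ and with losses

$$\ell_\pm(\theta)=\frac{(G+\beta\langle e,\theta\rangle)^2}{2\beta}\pm\varsigma\langle w,\theta\rangle .$$

Their average is a nonnegative, convex, $\beta$-smooth quadratic. The gradient variance is $\varsigma^2$ everywhere.

*Transformation matrices.* Identify $\operatorname{span}(e,w)$ with $\mathbb C$ by $e\mapsto1$ and $w\mapsto\mathrm i$. Let

$$\zeta(\theta)=\frac{G+\beta\langle e,\theta\rangle+\mathrm i\varsigma}{G+\mathrm i\varsigma}.$$

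Let $M(\theta)$ multiply by $\zeta(\theta)$ on this plane and by $|\zeta(\theta)|$ on its orthogonal complement. Define

$$A_+(\theta)=M(\theta)A_0,\qquad A_-(\theta)=(I-2ww^\top)A_+(\theta).$$

These matrices are continuous in $\theta$ and satisfy $A_\pm z=\nabla\ell_\pm$. Since $A_\pm^\top A_\pm=|\zeta|^2A_0^\top A_0$, Assumption 4 holds.

*The network.* A $1\times1$ convolution with one input channel, $n$ positions and $n$ output channels computes $Y=\theta z^\top$. Give it the losses

$$
\mathcal E_\pm(Y)=\ell_\pm(\vartheta)+\langle A_\pm(\vartheta),\,Y-\vartheta z^\top\rangle,\qquad \vartheta=Yz/\|z\|^2 .
$$

At $Y=\theta z^\top$ the value is $\ell_\pm(\theta)$. The factor $Y-\vartheta z^\top$ is linear in $Y$ and vanishes there, so $\mathcal E_\pm$ is differentiable at that point. With $h=Xz/\|z\|^2$, its derivative in a direction $X$ is

$$\langle A_\pm z,h\rangle+\langle A_\pm,X-hz^\top\rangle=\langle A_\pm,X\rangle .$$

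Backpropagation therefore produces exactly the matrices $A_\pm(\theta)$.

*The trajectory.* Start at $\theta_0=0$. On the line $\mathbb Rw$ we have $M=I$, so both samples have Gram matrix $A_0^\top A_0$. Their directions are $v$ and $(I-2ww^\top)v=-v$. The iterates thus never leave this line, and on it the true gradient is $Ge$. $\square$

*Proof of (a) and (b).* Let $z$ be a positive multiple of the all-ones vector. Then $\|z'\|=c\|z\|$. The vectors $x_\pm=cz\pm z'$ are orthogonal, with $\|x_-\|^2/\|x_+\|^2=(1-c)/(1+c)$.

Put $K'=\min\{K,(1+c)/(1-c)\}$. Let $A_0$ stretch $x_-$ by $\sqrt{K'}$ and fix its orthogonal complement. Then

$$2cA_0z=x_++\sqrt{K'}x_-,\qquad 2A_0z'=x_+-\sqrt{K'}x_- .$$

The cosine between these two vectors is $\gamma_+=\max\{\gamma,0\}<1$. Apply Lemma 3 with $w=A_0z'/\|A_0z'\|$. It gives $\sigma=\gamma_+\|A_0z\|$ and $G^2=(1-\gamma_+^2)\|A_0z\|^2$. If $\gamma>0$, then $G^2=\Phi\sigma^2$. Otherwise $\sigma=0$, and scaling $z$ gives any $G>0$. $\square$

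*Proof of (c).* Let $A_0=\operatorname{diag}(I_k,\sqrt K I_{n-k})$ and $z_s=(\mathbf 1_k,s\mathbf 1_{n-k})$ for $s\in[-1,1]$. All the $z_s$ have the same pruned version, so the rule returns the same $v$ for each. Choose a unit vector $w$ with $v\in\mathbb Rw$, and put $u_s=A_0z_s/\|A_0z_s\|$. Then

$$\Big\|\frac{u_1+u_{-1}}2\Big\|^2=\frac k{k+K(n-k)}=\frac1{1+\omega}.$$

By the intermediate value theorem, some $s$ satisfies $\langle w,u_s\rangle=\langle w,u_1+u_{-1}\rangle/2$, and hence $\langle w,u_s\rangle^2\le1/(1+\omega)$. For this input, Lemma 3 applies with $G>0$ and $G^2\ge\omega\varsigma^2$. $\square$

### A.5 Proof of Theorem 4

*Proof.* Put $G=\sqrt\omega\,\sigma$. We may assume $\beta\Delta\ge G^2$, since otherwise the claimed lower bound is negative.

Let $h$ be the periodic trapezoidal function that alternates between plateaus at $+G$ and $-G$. Each plateau has length $P=\Delta/G-G/\beta$, and consecutive plateaus are joined by ramps of slope $\pm\beta$ and length $2G/\beta$. A primitive $F$ of $h$ is periodic and $\beta$-smooth, with $\max F-\min F=GP+G^2/\beta=\Delta$.

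Let $e=(\mathbf 0_k,\mathbf 1_{n-k})/\sqrt{n-k}$. For a phase $\phi$ and a uniform random sign $\epsilon$, define

$$
\mathcal L_\phi(\theta)=F(\langle e,\theta\rangle+\phi),\qquad A=\operatorname{diag}(I_k,\sqrt KI_{n-k}),
$$

$$
z=\frac\sigma{\sqrt k}\Big(\epsilon\mathbf 1_k,\ \frac{h(\langle e,\theta\rangle+\phi)}G\,\mathbf 1_{n-k}\Big).
$$

Then $Az=\nabla\mathcal L_\phi(\theta)+\epsilon\sigma(\mathbf 1_k,\mathbf 0)/\sqrt k$, so Assumptions 1–4 hold.

Since $|h|\le G$, pruning keeps the first $k$ entries. The observations $(A,z')$ therefore do not depend on $\phi$, and neither does the law of $\hat\theta$. Averaging over a uniform phase gives the mean square of $h$:

$$
\mathbb E_\phi\mathbb E\|\nabla\mathcal L_\phi(\hat\theta)\|^2=G^2\,\frac{P+2G/(3\beta)}{P+2G/\beta}=G^2\Big(1-\frac{4G^2}{3(\beta\Delta+G^2)}\Big).
$$

Some phase attains at least this average, which exceeds the claimed bound. $\square$

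### A.6 Proof of Theorem 5

Let $S(z)$ be the set of $k\ge(1-p)n$ retained coordinates of $z\in\mathbb R^n$. Write $a_S$ for the restriction of a vector $a$ to $S$. Let $Q(t)$ be the probability that a standard normal variable exceeds $t$ in absolute value.

**Lemma 4.** *Let $(\xi,z)\in\mathbb R\times\mathbb R^n$ be centered and jointly Gaussian. Put $a=\mathbb E[\xi z]$ and $a'=\mathbb E[\xi z']$.*

*(i) $\langle a,a'\rangle\ge\mathbb E\|a_{S(z)}\|^2\ge0$.*

*(ii) If $\mathbb E\xi^2\le M^2$, $\mathbb E\|z\|^2\le M^2$ and $a\ne0$, then $\langle a,a'\rangle\ge\frac{3c^2}{16}\|a\|^2\,Q\big(\frac{8M^2}{c\|a\|}\big)$.*

*(iii) If $\operatorname{Cov}(z)$ is nonsingular with condition number at most $\nu$, then $\langle a,a'\rangle\ge\frac12\big(\frac{1-p}2\big)^\nu\|a\|^2$.*

*Proof.* (i) The case $\xi=0$ is trivial, so by scaling we take $\xi$ standard normal. Then $z=\xi a+r$ with $r$ independent of $\xi$. Condition on $r$ and define

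$$\psi(t)=\max_{|S|=k}\tfrac12\|(r+ta)_S\|^2 .$$

This is a maximum of finitely many convex quadratics. Outside a finite set of $t$, any two of them that agree at $t$ are identical. At such points,

$$\psi'(t)=\langle a,(r+ta)'\rangle,\qquad \psi''(t)=\|a_{S(r+ta)}\|^2 ,$$

where $(r+ta)'$ is the pruned vector. At the remaining points $t_j$, convexity gives jumps $J_j\ge0$ in $\psi'$. Integrating by parts against the normal density $\varphi$ on each piece gives

$$\mathbb E[\xi\psi'(\xi)]=\mathbb E\psi''(\xi)+\sum_jJ_j\varphi(t_j)\ge\mathbb E\psi''(\xi).$$

Averaging over $r$ proves (i).

(ii) Let $s^2=\mathbb E\xi^2$ and $w=\xi a/s^2$. Then $z=w+r$, where $r$ is independent of $\xi$ and $\mathbb E\|r\|^2\le M^2$. For $S=S(z)$,

$$\|w_S\|\ge\|z_S\|-\|r\|\ge c\|z\|-\|r\|\ge c\|w\|-2\|r\| .$$

Consider the event that $\|r\|\le2M$ and $|\xi|/s\ge8M^2/(c\|a\|)$. By Markov's inequality and independence, its probability is at least $\frac34Q(8M^2/(c\|a\|))$. On this event $\|w\|\ge8M/c$, so $\|w_S\|\ge c\|w\|/2$, and hence $\|a_S\|\ge c\|a\|/2$. Now apply (i).

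(iii) Put $q=1-p$ and choose $t_0$ with $Q(t_0)=q/2$. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\operatorname{Cov}(z)$, and fix a coordinate $j$. The expected number of other coordinates with magnitude above $t_0\sqrt{\lambda_{\max}}$ is at most $nq/2\le k/2$. So with probability at least $1/2$ there are fewer than $k$ of them.

Given the other coordinates, $z_j$ is Gaussian with variance at least $\lambda_{\min}$. Whatever its conditional mean, its magnitude exceeds $t_0\sqrt{\lambda_{\max}}$ with probability at least $Q(t_0\sqrt\nu)$. Hence $\Pr(j\in S(z))\ge\frac12Q(t_0\sqrt\nu)$.

Craig's formula [16] states that $Q(t)=\frac2\pi\int_0^{\pi/2}\exp\big(-\frac{t^2}{2\sin^2\phi}\big)\,d\phi$ for $t\ge0$. Jensen's inequality then gives $Q(t_0\sqrt\nu)\ge Q(t_0)^\nu=(q/2)^\nu$. Now apply (i). $\square$

*Proof of Theorem 5.* Let $h(\theta)$ be the mean Back Razor direction, and put $h_t=h(\theta_t)$.

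*Reduction to Lemma 4.* Fix a row of $W_i$. Its sample gradient is $\delta z$, where $z=W_{i-1}\cdots W_1x$ and $\delta$ is a coordinate of $(W_l\cdots W_{i+1})^\top(f(x)-y)$. The variable $\xi=\mathbb E[\delta\mid x]$ is linear in $x$. The corresponding rows of $g$ and $h$ are $\mathbb E[\xi z]$ and $\mathbb E[\xi z']$.

Both integrands are positively homogeneous of degree two in $x$, so their means depend on the law of $\varrho$ only through $\mathbb E\varrho^2$. We may therefore compute them under the Gaussian law with the same covariance, and Lemma 4 applies to every row.

*Descent.* Let $\Omega\ni\theta_0$ be any compact set, with exit time $\tau$. The objective is a nonnegative polynomial of degree at most $2l$. For $\theta\in\Omega$ and $\alpha\le1$, its first-order Taylor remainder along $-\alpha\bar v$ is thus at most a constant times $\alpha^2(1+\|\bar v\|)^{2l}$. Each sample has $\|v\|\le\|\tilde g\|$, so all moments of $\bar v$ are bounded on $\Omega$, uniformly in $p$. Summing the expected decrements up to time $\min(T,\tau)$ gives

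$$
\mathbb E\sum_{t<\min(T,\tau)}\alpha_t\langle g_t,h_t\rangle\le\mathcal L(\theta_0)+C_\Omega\sum_{t<T}\alpha_t^2 . \tag{9}
$$

Part (b) follows from (9) and Lemma 4(iii), summed over rows.

*Almost sure convergence.* Take $\Omega$ to be a closed ball and fix $\varepsilon>0$. If $\|g\|\ge\varepsilon$, some row of $g$ has norm at least $\varepsilon$ divided by the square root of the number of rows. By Lemma 4(i) and (ii), $\langle g,h\rangle$ is nonnegative everywhere and bounded away from zero on $\Omega\cap\{\|g\|\ge\varepsilon\}$. So (9) shows that, almost surely on $\{\tau=\infty\}$,

$$\sum_t\alpha_t\mathbf 1\{\|g_t\|\ge\varepsilon\}<\infty. \tag{10}$$

In particular, $\|g_t\|<\varepsilon$ infinitely often. Also, the martingale with increments $\mathbf 1\{t<\tau\}\alpha_t(\bar v_t-h_t)$ is bounded in $L^2$, so it converges almost surely.

Suppose that $\tau=\infty$ and $\|g_s\|>2\varepsilon$ for infinitely many $s$. For each such $s$, let $s'$ be the next time with $\|g_{s'}\|<\varepsilon$. By (10), $\sum_{s\le t<s'}\alpha_t\to0$ as $s\to\infty$. Since $h$ is bounded on $\Omega$ and the martingale converges, $\|\theta_{s'}-\theta_s\|\to0$. This contradicts the uniform continuity of $g$ on $\Omega$. Taking countably many $\varepsilon$ and countably many balls proves that $g_t\to0$ on the event of bounded iterates.

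Finally, let $l=1$ with nonsingular input covariance. Then $\mathcal L$ is a strongly convex quadratic, and $\mathbb E\|\bar v\|^2\le C_1(1+\mathcal L)$ at every $\theta$. Since $\langle g,h\rangle\ge0$,

$$\mathbb E[1+\mathcal L(\theta_{t+1})\mid\theta_t]\le(1+C_2\alpha_t^2)(1+\mathcal L(\theta_t)).$$

Thus $(1+\mathcal L(\theta_t))/\prod_{s<t}(1+C_2\alpha_s^2)$ is a nonnegative supermartingale, and it is almost surely bounded. The product converges, so $\mathcal L(\theta_t)$ and $\theta_t$ are almost surely bounded. $\square$
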